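\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{The asymptotic number of nonlinear multiplications needed to evaluate an S-box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a block cipher is masked against side-channel attacks, linear operations are cheap and nonlinear field multiplications are expensive. How many such multiplications does an arbitrary $n$-bit S-box need? Coron, Roy and Vivek proved a lower bound of about $\sqrt{2^n/n}$ and gave a heuristic method that uses about twice as many, while the proven methods use order $2^{n/2}$. We show that the answer is $\sqrt{2^n/n}+O(2^{n/3})$, with no heuristic assumption. We regard a circuit as a network in which some weights are frozen and the others are fitted to the S-box. We find an allocation in which almost all of the weights are fitted, and yet the fitting problem reduces to a sequence of square linear systems. The same construction gives the sharp constant for other field sizes and output lengths, and for decompositions into maps of low algebraic degree. Finally, it determines the asymptotic worst-case cost of circuits over every finite library of nonlinear gates, when affine maps are free.
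\end{abstract}

\section{Introduction}

Masking protects a cryptographic computation by splitting each secret value into random shares \cite{ISW,RP}. An $\F_2$-linear map can be applied to each share separately. In the standard schemes, a multiplication of two shared values has a cost that is quadratic in the number of shares. For this reason, Carlet et al.\ \cite{CGPQR} proposed to view an $n$-bit S-box as a function on $\F_{2^n}$ and to count only the \emph{nonlinear multiplications} needed to evaluate it. Additions, multiplications by constants and squarings are free. Let $\M(n)$ be the largest number that any $n$-bit S-box requires.

The parity-split method of \cite{CGPQR} and the method of Roy and Vivek \cite{RV} give $\M(n)=O(2^{n/2})$. Coron, Roy and Vivek \cite{CRV} proved that $\M(n)\ge\sqrt{2^n/n}-2$. They also introduced a method that uses about $2\sqrt{2^n/n}$ multiplications, provided that a certain random linear system has full rank. This can be checked by computer for small $n$ and is a heuristic in general. Two questions remain. Can the order $\sqrt{2^n/n}$ be achieved provably? And if so, is the correct constant that of the lower bound, that of the heuristic, or neither?

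We approach these questions through an idea from the study of neural networks. Schlisselberg and Darshan \cite{SD} ask where to place as many learnable weights as there are constraints, with all other weights frozen, so that a network can match given labels. The matching equations have high degree. Their observation is that one should treat the hidden states as unknowns too. For suitable allocations the hidden states can then be determined first, and each row of learnable weights solves a square linear system. The lower bound on $\M(n)$ is a count of weights, so attaining it is an allocation problem of this kind: almost every weight of the circuit must be responsible for one bit of the S-box.

\subsection{Our contribution}

\begin{itemize}
\item We answer both questions by proving (Theorem~\ref{thm:field})
\[
\M(n)=\sqrt{2^n/n}+O(2^{n/3}).
\]
This improves the proven bounds above by a factor of order $\sqrt n$, and the heuristic bound by a factor of two. The construction is deterministic.

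\item For S-boxes from $n$ to $m$ bits, evaluated with multiplications in $\F_{2^k}$, the same theorem gives $(1+o(1))\sqrt{m2^n}/k$ whenever $\log(mk)=o(n)$.

\item For decompositions into $n$-bit maps of algebraic degree at most $d$, introduced in \cite{CPRR}, we show that the optimal number of maps is $(1+O(1/n))\sqrt{2^{n+1}/n}$ for all $2\le d\le n/10$ (Theorem~\ref{thm:degree}).

\item For every finite library of nonlinear gates, with any numbers of inputs and outputs and any positive costs, we determine the asymptotic worst-case cost, including its constant (Theorem~\ref{thm:library}).
\end{itemize}

\subsection{Related work}

\paragraph{Generic evaluation of S-boxes.}
The closest work is \cite{CRV}. It precomputes a space of polynomials, draws the $q_i$ at random from this space, and solves $S=\sum_i p_iq_i+p_0$ for the $p_i$. Pulkus and Vivek \cite{PV} extended the method and its lower bound to larger fields. It was adapted to $\F_2$ in \cite{GR}, to intermediate fields in \cite{GRVV}, and to maps of low degree in \cite{CPRR}. These methods also rely on rank assumptions. We do not prove those assumptions, since our circuits have a different form.

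\paragraph{Circuits with free linear operations.}
The square-root count of weights is classical; see Paterson and Stockmeyer \cite{PS} for polynomials. Nechiporuk \cite{Nech} proved that $(1+o(1))2^{n/2}$ AND gates are necessary and sufficient for Boolean functions when XOR is free. This is the leading term of our Theorem~\ref{thm:field} for $k=m=1$, and it is the precedent for attaining such a count. Several ANDs can be packed into one field multiplication \cite{CCXY}, but those embeddings lose a constant factor, so they do not transfer the sharp constant. We know of no earlier sharp constant for $\M(n)$, or for arbitrary libraries of gates with several outputs.

\paragraph{Techniques that we borrow.}
The allocation viewpoint and the elimination of hidden states come from \cite[Section 2.1, Lemma 3.3 and Theorem 3.5]{SD}, although no theorem of that paper is used in our proofs. Our warm-up is the standard two-level table lookup (compare \cite{BPP}), applied to words. To use both operands of a product, we cancel a precomputed sum of unwanted products, as in Winograd's inner product algorithm \cite{Win}. Lemma~\ref{lem:storage} uses random binning in the manner of Slepian and Wolf \cite{SW}.

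\section{Settings and definitions}\label{sec:settings}

An \emph{S-box} is any map $S:\F_2^n\to\F_2^m$, and a \emph{gate} is any map $\phi:\F_2^a\to\F_2^b$. The words linear and affine refer to $\F_2$. We write $[N]=\{1,\dots,N\}$, and logarithms are to base $2$.

\begin{definition}
A \emph{circuit} is a sequence of gates. Each gate is applied to an affine function of the input $x\in\F_2^n$ and of the outputs of the earlier gates. The output of the circuit is an affine function of $x$ and of all gate outputs. The coefficients of these affine functions are the \emph{weights}.
\end{definition}

\begin{definition}
Identify $\F_{2^k}$ with $\F_2^k$ by a basis. We denote by $\M_k(n,m)$ the least $t$ such that every S-box from $n$ to $m$ bits has a circuit with at most $t$ gates, each of which is the multiplication $\F_{2^k}\times\F_{2^k}\to\F_{2^k}$.
\end{definition}

The linear maps of $\F_{2^n}$ are exactly the maps $\xi\mapsto\sum_{i<n}c_i\xi^{2^i}$. They are therefore the maps that additions, multiplications by constants and squarings provide, and $\M(n)=\M_n(n,n)$.

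Our circuits use one auxiliary operation. A \emph{$k$-switch} multiplies a vector of $k$ bits by a single bit. It costs one multiplication in $\F_{2^k}$, because $\F_2\subseteq\F_{2^k}$, and it can serve as an AND. The \emph{one-hot vector} of a variable lists the indicators of its possible values. Every function of the variable is linear in its one-hot vector.

\begin{lemma}\label{lem:onehot}
The one-hot vector of a string of $d$ bits can be computed with at most $2^d/k+d$ $k$-switches.
\end{lemma}

\textbf{Conventions.} Adding a constant is free, so we assume that every gate satisfies $\phi(0)=0$. We write $D_c\phi(z)=\phi(z+c)+\phi(z)$. Proofs that are not given in the main text are in the appendix.

\subsection{Warm up: One learnable layer}\label{sec:warm}

Let $m=k=n$. Split the input as $x=(x',x'')$, where $x'$ has $d$ bits, and let $h$ be the one-hot vector of $x'$. For each value $y$ of $x''$ there is a matrix $W_y$ with $W_yh=S(x',y)$. Hence
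\[
S(x)=\sum_y \mathbf 1[x''=y]\cdot W_yh .
\]
By Lemma~\ref{lem:onehot}, this takes at most $(2^d+2^{n-d})/n+n+2^{n-d}$ switches. Choosing $2^d$ within a factor $\sqrt2$ of $\sqrt{(n+1)2^n}$ gives
\[
\M(n)\le \frac{3}{\sqrt2}\cdot\frac{\sqrt{(n+1)2^n}}{n}+n .
\]

This elementary bound already has the right order, and it shows where the constant is lost. A circuit with $t$ multiplications has about $n^2t^2$ weights. Here roughly half of the gates only produce the hidden state $h$, and the other half read it through just one of their two operands. At most about a quarter of the weights are learnable, which costs a factor of two in $t$. The method of \cite{CRV} has the same loss. To avoid it, almost every gate must learn through both operands and must also supply useful signals to later gates.

\section{Field multiplication model}\label{sec:field}

\begin{theorem}\label{thm:field}
For positive integers $n,m,k$, let $\tau=\sqrt{m2^n}/k$. Then
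\[
\tau-\frac{n+1+m/2}{k}\;\le\;\M_k(n,m)\;\le\;
\tau+O\!\left((m+k)\Big(\frac{2^n}{mk^2}\Big)^{1/3}+mk+n^2\right),
\]
with an absolute implied constant. In particular, $\M(n)=\sqrt{2^n/n}+O(2^{n/3})$, and $\M_k(n,m)=(1+o(1))\tau$ if $\log(mk)=o(n)$.
\end{theorem}

The lower bound is the known count \cite{CRV,PV}. For the upper bound we build a network with many learnable layers. We describe it for general gates, since the later sections use it as well.

\subsection{The allocation}

\begin{definition}\label{def:beta}
The \emph{output rank} $\beta(\phi)$ is the dimension of
\[
E(\phi)=\operatorname{span}\{\phi(u+v)+\phi(u)+\phi(v):u,v\in\F_2^a\}.
\]
\end{definition}

Fix gates $\phi_\ell:\F_2^{a_\ell}\to\F_2^{b_\ell}$ for $\ell\in[L]$, with output ranks $\beta_\ell$. For each $\ell$, fix pairs $(u_\ell^i,v_\ell^i)$, $i\in[\beta_\ell]$, such that the vectors
\[
q_\ell^i=\phi_\ell(u_\ell^i+v_\ell^i)+\phi_\ell(u_\ell^i)+\phi_\ell(v_\ell^i)
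\]
form a basis of $E(\phi_\ell)$.

Layer $\ell$ is a grid of copies of $\phi_\ell$, with $G$ rows and $R$ columns. Row $g$ receives a \emph{control} $u_{\ell g}\in\F_2^{a_\ell}$, and column $s$ receives a control $v_{\ell s}\in\F_2^{a_\ell}$. The gate outputs $p$, hidden states $h$ and row outputs $y$ are
\begin{align}
p_{\ell gs}&=\phi_\ell\big(W_{\ell gs}h_{<\ell}+u_{\ell g}+v_{\ell s}\big),\label{eq:p}\\
h_{\ell gs}&=p_{\ell gs}+\phi_\ell(u_{\ell g})+\phi_\ell(v_{\ell s}),\label{eq:h}\\
y_{\ell g}&=\sum_{s\in[R]}p_{\ell gs}+W'_{\ell g}h_{<\ell}.\label{eq:y}
\end{align}
Here $h_{<\ell}$ is the concatenation of the hidden states of all earlier layers. The matrices $W_{\ell gs}$ and $W'_{\ell g}$ are learnable. The controls, and their images under $\phi_\ell$, will come from a frozen circuit. That circuit is small because a layer has $GR$ gates but only $G+R$ controls.

\subsection{Learning the weights}

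We use two patterns of controls.
\begin{itemize}
\item The \emph{source} $\sigma=(\lambda,i,g_0,s_0)$, in layer $\lambda$, sets $u_{\lambda g_0}=u^i_\lambda$ and $v_{\lambda s_0}=v^i_\lambda$.
\item The \emph{probe} $(\ell,s,c)$, in layer $\ell$, sets $v_{\ell s}=c$.
\end{itemize}
All controls that are not set in this way are zero.

\begin{lemma}\label{lem:fit}
Prescribe a vector $z(\sigma,\ell,g,s)\in\F_2^{a_\ell}$ for every gate position $(\ell,g,s)$ and every source $\sigma$ in a layer before $\ell$. There are matrices $W,W'$ such that, whenever such a source $\sigma$ and a probe $(\ell,s,c)$ are applied together,
\[
y_{\ell g}=D_c\phi_\ell\big(z(\sigma,\ell,g,s)\big)\qquad\text{for all }g\in[G].
\]
\end{lemma}

The reason is that a source leaves all earlier layers at zero and activates a single position of its own layer. Its effect on later layers depends on the weights in a complicated way, but this does not matter: the hidden states of the different sources form a block triangular matrix, so they are independent for \emph{every} choice of weights. Once the earlier layers have been fitted, these states are known, and layer $\ell$ is a linear problem. For field multiplication the matrix is square. Each row of $W_{\ell gs}$ then has exactly as many weights as constraints.

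\subsection{Reading the S-box}

\begin{definition}
A gate $\phi$ \emph{stores $A$ bits} if there are vectors $c_1,\dots,c_A\in\F_2^a$ and \emph{decoders} $\delta_1,\dots,\delta_A:\F_2^b\to\F_2$ such that
\[
z\longmapsto\big(\delta_e(D_{c_e}\phi(z))\big)_{e\in[A]}
\]
maps $\F_2^a$ onto $\F_2^A$. The vectors $c_e$ need not be distinct.
\end{definition}

Suppose that $\phi_\ell$ stores $A_\ell$ bits, using vectors $c_{\ell,e}$ and decoders $\delta_{\ell,e}$. A \emph{mode} is a tuple $\pi=(\lambda,i,\ell,e)$ with $\lambda<\ell$, $i\in[\beta_\lambda]$ and $e\in[A_\ell]$. The number of modes is
\[
\Pi=\sum_{\lambda<\ell}\beta_\lambda A_\ell .
\]
A \emph{decoding step} receives the one-hot vector of $\pi$ and a vector $Y\in\F_2^{b_\ell}$, padded with zeros to length $\max_j b_j$, and returns $\delta_{\ell,e}(Y)$.

\begin{lemma}\label{lem:lookup}
Let $\Delta,k,R$ be positive integers with $a_\ell+b_\ell\le\Delta k$ for all $\ell$, and suppose that $mR^4\Pi\ge2^n$. Then every S-box from $n$ to $m$ bits has a circuit that consists of
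\begin{enumerate}
\item $mR^2$ copies of $\phi_\ell$ for each $\ell\in[L]$,
\item $O(\Delta mLR+\Pi/k+n^2)$ $k$-switches,
\item $m$ decoding steps.
\end{enumerate}
The implied constant is absolute, and only $W,W'$ depend on the S-box.
\end{lemma}

The multiplication $\phi(\xi,\eta)=\xi\eta$ of $\F_{2^k}$ has output rank $k$. It stores $2k$ bits, since
\begin{equation}\label{eq:multprobe}
D_{(0,1)}\phi(\xi,\eta)=\xi,\qquad D_{(1,0)}\phi(\xi,\eta)=\eta .
\end{equation}
With $L=R$, the grids contain $t=mR^3$ multiplications and hold $m^2R^4\Pi=k^2t^2(1-1/R)$ bits of the S-box. This agrees with the count of weights in the lower bound, and Theorem~\ref{thm:field} follows by choosing $R$.

\section{Low-degree model}

Carlet, Prouff, Rivain and Roche \cite{CPRR} proposed to replace multiplications by maps of low algebraic degree, which have their own masking schemes. Let $\Q_d(n)$ be the least $t$ such that every $n$-bit S-box has a circuit with at most $t$ gates, each a map $\F_2^n\to\F_2^n$ whose coordinates have degree at most $d$. The gates may differ from each other and may depend on the S-box.

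\begin{theorem}\label{thm:degree}
Uniformly for $2\le d\le n/10$,
\[
\Q_d(n)=\big(1+O(1/n)\big)\sqrt{2^{n+1}/n}.
\]
The upper bound holds with copies of a single quadratic gate that depends only on $n$.
\end{theorem}

Thus, neither a higher degree in this range nor the freedom to adapt the gates improves the leading term. The factor $\sqrt2$ relative to $\M(n)$ appears because a gate now has $n$ input bits instead of $2n$, and so receives half as many weights.

\section{General gate model}

We now ask which properties of a gate determine the constant. A \emph{library} $\B$ is a finite nonempty set of non-affine gates with costs $w(\phi)>0$. The cost of a circuit is the sum of the costs of its gates. Let $\Cost_\B(n,m)$ be the maximum, over all S-boxes from $n$ to $m$ bits, of the least cost of a circuit over $\B$.

\begin{definition}
Let $\Lambda(\phi)$ be the subspace of those $v\in\F_2^a$ for which $D_v\phi$ is constant. The \emph{input rank} of $\phi$ is $\alpha(\phi)=a-\dim\Lambda(\phi)$. The \emph{capacity} of $\B$ is
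\[
\Gamma(\B)=\sup\frac{\sum_{\lambda<\ell}\beta(\phi_\lambda)\,\alpha(\phi_\ell)}{\big(\sum_\ell w(\phi_\ell)\big)^2},
\]
where the supremum is over all nonempty finite sequences $\phi_1,\dots,\phi_L$ in $\B$, with repetitions allowed.
\end{definition}

Both ranks of a non-affine gate are positive, and $\B$ is finite, so $0<\Gamma(\B)<\infty$.

\begin{theorem}\label{thm:library}
For every library $\B$, as $n\to\infty$ with $1\le m=o(2^n)$,
\[
\Cost_\B(n,m)=(1+o(1))\sqrt{m2^n/\Gamma(\B)} .
\]
\end{theorem}

A single gate of unit cost has $\Gamma=\alpha\beta/2$. For example, the AND of $d\ge2$ bits has $\Gamma=d/2$. Mixing gates can help. Give the two-bit AND cost $1$ and the eight-bit AND cost $2$. Each alone has capacity $1$, but spending the first half of the budget on the former and the second half on the latter shows that together they have capacity at least $3/2$.

The new difficulty is that a general gate need not store $\alpha$ bits. A derivative of the eight-bit AND, for instance, vanishes at all but at most two points. We overcome this by coding across many copies of the gate. Let $\phi^{\times T}$ denote $T$ copies of $\phi$ on disjoint inputs.

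\begin{lemma}\label{lem:storage}
Let $\phi$ be a non-affine gate of input rank $\alpha$. If $T$ is a positive multiple of $2^\alpha$, then $\phi^{\times T}$ stores at least $\alpha T-O_\phi(\log T)$ bits.
\end{lemma}

\section{Discussion}

In all three models, the count of weights gives the correct leading term. The one-layer allocation of Section~\ref{sec:warm} misses it by a constant factor, and distributing the learnable weights over many layers recovers that factor. The resulting equations remain tractable because the frozen controls keep the hidden states independent.

Our results have several limitations. They are asymptotic, and we claim no improvement at the sizes used in ciphers, such as the ten multiplications that \cite{CRV} obtains for eight bits. The cost measure ignores linear operations, of which our circuits use exponentially many. It also ignores depth: the circuit for $\M(n)$ has about $2^{n/6}/\sqrt n$ learnable layers. Finally, the second-order term of $\M(n)$ remains open. We know only that it lies between $-O(1)$ and $O(2^{n/3})$.

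\appendix
\part*{Appendix}

\section{Circuit preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:onehot}]
The one-hot vector of the empty string is the constant $1$. If $h$ is the one-hot vector of the first $i$ bits and $x_{i+1}$ is the next bit, then $(h+x_{i+1}h,\;x_{i+1}h)$ is the one-hot vector of the first $i+1$ bits. This step takes $\lceil2^i/k\rceil$ switches, and $\sum_{i=0}^{d-1}\lceil 2^i/k\rceil\le 2^d/k+d$.
\end{proof}

We use three further facts.
\begin{enumerate}
\item[(F1)] The quotient and remainder of an $n$-bit integer by a fixed positive integer can be computed with $O(n^2)$ ANDs, by long division.

\item[(F2)] If all decoders are coordinate projections and all $b_\ell\le b$, then a decoding step takes at most $b$ ANDs. Indeed, it equals $\sum_{j\le b}f_j(\pi)Y_j$, where $f_j(\pi)$ indicates that $\delta_{\ell,e}$ is the $j$th projection. Each $f_j$ is linear in the one-hot vector of $\pi$.

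\item[(F3)] One copy of any non-affine gate $\phi$ computes an AND. Choose $u,v$ with $q=\phi(u+v)+\phi(u)+\phi(v)\ne0$. For bits $x_1,x_2$,
\[
\phi(x_1u+x_2v)+x_1\phi(u)+x_2\phi(v)=x_1x_2\,q ,
\]
and we read a coordinate at which $q$ is nonzero.
\end{enumerate}

\section{Field multiplication}

\subsection{Learning the weights}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $h^\sigma$ be the hidden state when the source $\sigma=(\lambda,i,g_0,s_0)$ is applied without a probe.

\emph{The hidden states are independent.} Fix arbitrary weights. The layers before $\lambda$ have zero controls. Since every gate maps $0$ to $0$, induction on the layer gives $h^\sigma_{<\lambda}=0$. In layer $\lambda$, equations \eqref{eq:p} and \eqref{eq:h} then give
\[
h^\sigma_{\lambda gs}=\phi_\lambda(u_{\lambda g}+v_{\lambda s})+\phi_\lambda(u_{\lambda g})+\phi_\lambda(v_{\lambda s}).
\]
If $(g,s)\ne(g_0,s_0)$, at least one of the two controls is zero, so the right side vanishes. At $(g_0,s_0)$ it equals $q_\lambda^i$. Hence the layer-$\lambda$ parts of the vectors $h^\sigma$, as $\sigma$ ranges over the sources in layer $\lambda$, are independent.

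Now fix $\ell$, and consider the sum of $h^\sigma_{<\ell}$ over a nonempty set of sources in layers before $\ell$. Let $\lambda$ be the first layer that contains one of these sources. Sources in later layers contribute zero to layer $\lambda$, and those in layer $\lambda$ contribute independent vectors. The sum is therefore nonzero. Thus the vectors $h^\sigma_{<\ell}$, over all sources in layers before $\ell$, are independent.

\emph{Choice of the weights.} Layer $1$ has no learnable weights. Suppose that the weights of the layers before $\ell$ have been chosen. They determine the vectors $h^\sigma_{<\ell}$, and later choices do not change these vectors. By independence, there are matrices with
\[
W_{\ell gs}h^\sigma_{<\ell}=z(\sigma,\ell,g,s),\qquad
W'_{\ell g}h^\sigma_{<\ell}=\sum_{s'\in[R]}\phi_\ell\big(z(\sigma,\ell,g,s')\big)
\]
for all sources $\sigma$ in layers before $\ell$. We choose them for $\ell=2,\dots,L$ in turn.

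\emph{Effect of a probe.} Apply such a source $\sigma$ together with the probe $(\ell,s,c)$. The probe does not affect the earlier layers, so $h_{<\ell}=h^\sigma_{<\ell}$. In layer $\ell$, we have $v_{\ell s}=c$ and all other controls are zero. Fix $g$ and write $z_{s'}=z(\sigma,\ell,g,s')$. By \eqref{eq:p} and \eqref{eq:y},
\[
y_{\ell g}=\phi_\ell(z_s+c)+\sum_{s'\ne s}\phi_\ell(z_{s'})+\sum_{s'}\phi_\ell(z_{s'})
=D_c\phi_\ell(z_s).\qedhere
\]
\end{proof}

\subsection{Reading the S-box}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
Take $G=mR$, and index the rows by pairs $(\gamma,j)\in[R]\times[m]$. An \emph{address} is a tuple
\[
(\pi,g_0,s_0,\gamma,s),
\]
where $\pi=(\lambda,i,\ell,e)$ is a mode, $g_0$ is a row, and $s_0,\gamma,s\in[R]$. There are $mR^4\Pi\ge2^n$ addresses. We regard the input $x$ as an integer and take its five digits in the mixed radix $(\Pi,mR,R,R,R)$. This assigns distinct addresses to distinct inputs. We view $S$ as a function on addresses, with value zero on the unused ones.

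The circuit has five parts.

\begin{enumerate}
\item \emph{Address.} Compute the five digits and their one-hot vectors. A digit of radix $D$ needs at most $\min(n,\lceil\log D\rceil)$ bits. By (F1) and Lemma~\ref{lem:onehot}, this takes $O(n^2+\Pi/k+mR)$ switches.

\item \emph{Controls.} We apply the source $\sigma=(\lambda,i,g_0,s_0)$ and the probe $(\ell,s,c_{\ell,e})$. For each layer $\nu$, write $\widehat z=(z,\phi_\nu(z))$ and define three functions of $\pi$. Let $U_\nu=\widehat{u_\nu^i}$ and $V_\nu=\widehat{v_\nu^i}$ if $\nu=\lambda$, and let both be zero otherwise. Let $P_\nu=\widehat{c_{\nu,e}}$ if $\nu=\ell$, and zero otherwise. These functions are linear in the one-hot vector of $\pi$. Since $\lambda\ne\ell$ and $\phi_\nu(0)=0$, the required controls and their images are
\[
\widehat{u_{\nu g}}=\mathbf 1[g_0=g]\,U_\nu,\qquad
\widehat{v_{\nu s'}}=\mathbf 1[s_0=s']\,V_\nu+\mathbf 1[s=s']\,P_\nu .
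\]
Each product takes at most $\Delta$ switches, for a total of at most $\Delta L(mR+2R)$.

\item \emph{Grids.} Evaluate \eqref{eq:p}--\eqref{eq:y}. The images of the controls are already available, so the only gates needed are the $mR^2$ copies of $\phi_\nu$ in each layer $\nu$.

\item \emph{Selection.} For each $j\in[m]$, compute
\[
Y^{(j)}=\sum_{\nu\in[L]}\sum_{\gamma'\in[R]}\mathbf 1[\ell=\nu]\,\mathbf 1[\gamma=\gamma']\;y_{\nu,(\gamma',j)}
=y_{\ell,(\gamma,j)},
\]
with all vectors padded to a common length. This takes at most $LR+\Delta mLR$ switches in total.

\item \emph{Decoding.} Output $\delta_{\ell,e}(Y^{(j)})$ as the $j$th bit.
\end{enumerate}

The counts are as stated, and it remains to choose $W,W'$. Fix a source $\sigma=(\lambda,i,g_0,s_0)$, a layer $\ell>\lambda$, a row $(\gamma,j)$ and a column $s$. Since $\phi_\ell$ stores $A_\ell$ bits, there is a vector $z$ such that
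\[
\delta_{\ell,e}\big(D_{c_{\ell,e}}\phi_\ell(z)\big)
=S\big((\lambda,i,\ell,e),g_0,s_0,\gamma,s\big)_j
\qquad\text{for all }e\in[A_\ell].
\]
Prescribe this vector as $z(\sigma,\ell,(\gamma,j),s)$ in Lemma~\ref{lem:fit}. At the address on the right side, that lemma gives $Y^{(j)}=D_{c_{\ell,e}}\phi_\ell(z)$. Hence every output bit is correct at every address.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}

\begin{proof}
\emph{Lower bound.} A circuit with at most $t$ multiplications can be padded to have exactly $t$. The $j$th gate has $2k$ input bits, each an affine function of $n+k(j-1)$ bits. The number of weights, including those of the output, is therefore
\[
k^2t(t-1)+2kt(n+1)+m(n+1+kt)\le(kt+n+1+m/2)^2 .
\]
There are $2^{m2^n}$ S-boxes. If $t=\M_k(n,m)$, the number of weights must be at least $m2^n=(k\tau)^2$, which gives the bound.

\emph{Upper bound.} Let $\phi(\xi,\eta)=\xi\eta$. For $u=(\omega,0)$ and $v=(0,1)$ we have $\phi(u+v)+\phi(u)+\phi(v)=\omega$, so $\beta(\phi)=k$. By \eqref{eq:multprobe}, $\phi$ stores $2k$ bits, with coordinate projections as decoders. Put
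\[
r=\Big(\frac{2^n}{mk^2}\Big)^{1/6},\qquad L=R=\lceil r\rceil+1,
\]
and use $\phi$ in every layer. Then $\Pi=k^2R(R-1)$, and
\[
mR^4\Pi\ge mk^2(R-1)^6\ge2^n .
\]
Lemma~\ref{lem:lookup} applies with $\Delta=3$. A switch takes one multiplication, and by (F2) a decoding step takes at most $k$. Therefore
\[
\M_k(n,m)\le mR^3+O\big((m+k)R^2+mk+n^2\big).
\]
Since $R\le r+2$ and $mr^3=\tau$, the right side is at most $\tau+O((m+k)r^2+mk+n^2)$, as claimed.

For $m=k=n$ we have $r^2=2^{n/3}/n$, so the error is $O(2^{n/3})$. If $\log(mk)=o(n)$, the error is at most $2^{n/3+o(n)}$, while $\tau=2^{n/2+o(n)}$.
\end{proof}

\section{Low-degree gates}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
\emph{Lower bound.} A gate is described by $nD$ bits, where
\[
D=\sum_{i\le d}\binom ni\le2^{H(1/10)n}\le2^{0.47n}
\]
and $H$ is the binary entropy function. A circuit with $t$ gates is therefore described by
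\[
tnD+\sum_{j=1}^{t}n(nj+1)+n(n+1+nt)\le\frac{n^2}{2}\Big(t+3+\frac Dn\Big)^2
\]
bits. For $t=\Q_d(n)$ this must be at least $n2^n$. Hence
\[
\Q_d(n)\ge\sqrt{2^{n+1}/n}-3-2^{0.47n}/n .
\]

\emph{Upper bound.} Let $k=n-1$, and consider the quadratic gate
\[
\phi(\xi,\eta)=(0,\xi\eta),\qquad \xi\in\F_2,\ \eta\in\F_2^{k}.
\]
It is itself a $k$-switch. Taking $u=(1,0)$ and $v=(0,\eta)$ shows that its output rank is $k$. Since $D_{(1,0)}\phi(\xi,\eta)=(0,\eta)$, it stores $k$ bits, with coordinate projections as decoders. Put
\[
r=\Big(\frac{2^{n+1}}{nk^2}\Big)^{1/6},\qquad L=R=\lceil r\rceil+1 .
\]
With $\phi$ in every layer, $\Pi=k^2R(R-1)/2$ and $nR^4\Pi\ge2^n$. Lemma~\ref{lem:lookup}, with $m=n$ and $\Delta=3$, together with (F2) gives
\[
\Q_d(n)\le nR^3+O(nR^2+n^2)=\frac{n}{n-1}\sqrt{2^{n+1}/n}+O(2^{n/3}).\qedhere
\]
\end{proof}

\section{General gates}

\subsection{Storing bits in many copies of a gate}

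\begin{proof}[Proof of Lemma~\ref{lem:storage}]
Let $Z$ be a complement of $\Lambda(\phi)$ in $\F_2^a$, so that $|Z|=2^\alpha$. List the elements of $\F_2^a$ as $c_1,\dots,c_K$, where $K=2^a$.

The values $D_{c_i}\phi(z)$, $i\in[K]$, determine $z\in Z$. Indeed, if they agree for $z$ and $z'$, then $\phi(z+c)+\phi(z'+c)$ does not depend on $c$. This means that $z+z'\in\Lambda(\phi)$, and so $z=z'$.

Let $\mathcal Z\subseteq Z^T$ consist of the sequences in which every element of $Z$ occurs exactly $T/2^\alpha$ times. Its size is the largest of at most $(T+1)^{2^\alpha}$ multinomial coefficients whose sum is $2^{\alpha T}$. Hence
\[
\alpha T-2^\alpha\log(T+1)\le\log|\mathcal Z|\le\alpha T .
\]
For $\mathbf z\in\mathcal Z$, put
\[
X_i(\mathbf z)=\big(D_{c_i}\phi(z_1),\dots,D_{c_i}\phi(z_T)\big)=D_{(c_i,\dots,c_i)}\phi^{\times T}(\mathbf z).
\]
A \emph{prefix} of length $i$ is a tuple $(X_1(\mathbf z),\dots,X_i(\mathbf z))$ with $\mathbf z\in\mathcal Z$. Permutations of the $T$ positions act transitively on $\mathcal Z$ and commute with every $X_i$. Therefore all prefixes of length $i-1$ have the same number $N_i$ of extensions to a prefix of length $i$. A prefix of length $K$ determines $\mathbf z$, so $\prod_iN_i=|\mathcal Z|$.

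Set
\[
r_i=\max\Big\{0,\Big\lfloor\log\frac{N_i}{2\alpha T}\Big\rfloor\Big\}.
\]
We claim that there is a coloring $\chi_i:\F_2^{bT}\to\F_2^{r_i}$ such that, for every prefix of length $i-1$, every color occurs among its $N_i$ possible next entries. This is trivial if $r_i=0$. Otherwise, choose the colors independently and uniformly. A given prefix misses a given color with probability
\[
(1-2^{-r_i})^{N_i}\le \exp(-2\alpha T).
\]
There are at most $2^{\alpha T}$ prefixes and at most $2^{\alpha T}$ colors. Since $2^{2\alpha T}\exp(-2\alpha T)<1$, a suitable coloring exists.

Given any sequence of $K$ colors, we can now extend the empty prefix one entry at a time so that the $i$th entry has the $i$th color. Thus $\mathbf z\mapsto(\chi_i(X_i(\mathbf z)))_{i\in[K]}$ is onto. Take the coordinates of $\chi_i$ as decoders, each with the vector $(c_i,\dots,c_i)$. The number of stored bits is
\[
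\sum_ir_i\ge\log|\mathcal Z|-K\log(4\alpha T)\ge\alpha T-O_\phi(\log T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:library}}

We first remove the linear parts of a gate.

\begin{lemma}\label{lem:normal}
If $\phi$ has input rank $\alpha$ and output rank $\beta$, then
\[
\phi(z)=J\psi(Pz)+Nz
\]
for some gate $\psi:\F_2^\alpha\to\F_2^\beta$ and some linear maps $J,P,N$.
\end{lemma}

\begin{proof}
Let $Z$ be a complement of $\Lambda(\phi)$, and write $z=z'+v$ with $z'\in Z$ and $v\in\Lambda(\phi)$. The constant value of $D_v\phi$ is $\phi(v)$. Hence $\phi(z)=\phi(z')+\phi(v)$, and $\phi$ is linear on $\Lambda(\phi)$. By Definition~\ref{def:beta}, $\phi$ is linear modulo $E(\phi)$. So there is a linear map $N'$ on $Z$ with $\phi(z')+N'z'\in E(\phi)$ for all $z'\in Z$. Take $\psi(z')=\phi(z')+N'z'$, $Pz=z'$ and $Nz=N'z'+\phi(v)$, and let $J$ be the inclusion of $E(\phi)$. Finally, identify $Z$ with $\F_2^\alpha$ and $E(\phi)$ with $\F_2^\beta$.
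\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
Write $\Gamma=\Gamma(\B)$.

\emph{Lower bound.} Here the implied constants depend only on $\B$. Let $C=\Cost_\B(n,m)$. A circuit of cost at most $C$ has $O(C)$ gates, so there are $2^{O(C)}$ possible sequences $\phi_1,\dots,\phi_t$ of gates. By Lemma~\ref{lem:normal}, we may replace each gate by its reduced gate $\psi$, absorbing $J,P,N$ into the affine maps. The number of weights is then
\[
\sum_{\lambda<\ell}\beta(\phi_\lambda)\alpha(\phi_\ell)+O\big((n+m)C+mn\big),
\]
and the sum is at most $\Gamma C^2$. Since all $2^{m2^n}$ S-boxes are computed,
\[
m2^n\le\Gamma C^2+O\big((n+m)C+mn\big).
\]
The assumption $m=o(2^n)$ gives $n+m=o(\sqrt{m2^n})$, and also $mn=o(m2^n)$. Hence $C\ge(1-o(1))\sqrt{m2^n/\Gamma}$.

\emph{Upper bound.} Fix $\varepsilon\in(0,1)$. Choose a sequence $\phi_1,\dots,\phi_L$ in $\B$, of total cost $\omega$, with
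\[
\sum_{\lambda<\ell}\beta(\phi_\lambda)\alpha(\phi_\ell)\ge(1-\varepsilon)\Gamma\omega^2 .
\]
By Lemma~\ref{lem:storage}, there is a $T$ such that every $\phi_\ell^{\times T}$ stores at least $(1-\varepsilon)T\alpha(\phi_\ell)$ bits. Its output rank is $T\beta(\phi_\ell)$, because $E(\phi_\ell^{\times T})=E(\phi_\ell)^T$. Use $\phi_\ell^{\times T}$ as the gate of layer $\ell$. Then
\[
\Pi\ge(1-\varepsilon)^2\,\Gamma\,T^2\omega^2 .
\]
From now on the implied constants may depend on $\B$ and $\varepsilon$. In particular, $L$, $T$ and $\Pi$ are constants.

Apply Lemma~\ref{lem:lookup} with $k=1$, a constant $\Delta$, and
\[
R=\Big\lceil\Big(\frac{2^n}{m\Pi}\Big)^{1/4}\Big\rceil .
\]
Since $m=o(2^n)$, we have $R\to\infty$. The grids therefore cost
\[
T\omega\, mR^2=(1+o(1))\,T\omega\sqrt{m2^n/\Pi}\le\frac{1+o(1)}{1-\varepsilon}\sqrt{m2^n/\Gamma}.
\]
A $1$-switch is an AND, and a decoding step is a fixed Boolean function of a bounded number of bits. By (F3), each has cost $O(1)$. The rest of the circuit thus costs $O(mR+n^2)=o(\sqrt{m2^n})$. Letting $\varepsilon\to0$ completes the proof.
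\end{proof}

\end{document}
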